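# Recovering Stability in Dynamic Multi-user Networks: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avner and Mannor bounded the time that a multi-user bandit network needs to regain a stable channel allocation after a user arrives or leaves. We study how far their bounds can be improved. With $K$ channels, at least $N$ users and tolerance $\varepsilon$, every reliable policy spends $\Omega((K-N+\sqrt N)/\varepsilon^2)$ slots per arrival or departure in unstable configurations, even with central control. A distributed algorithm matches this bound up to a logarithmic factor, and the two bounds agree up to a constant when events are well separated. The square root is the cost of unannounced departures: notice given $h$ events ahead reduces it to $\sqrt{N/(h+1)}$, which is again nearly tight. We also replace the quadratic bound on the number of voluntary moves after a departure. If $n$ users remain, the best schedule needs exactly $\lfloor 4n/3\rfloor$ moves in the worst case.

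## I. Introduction

Users of an ad hoc network must learn which channels suit them while other users come and go. Each change of population can unsettle the allocation. The time needed to settle it again limits the turnover that the network can sustain.

### A. Stability in dynamic networks

Avner and Mannor [1] study users whose expected rewards are unknown and differ from user to user. Their D-CSM-MAB algorithm seeks a stable marriage configuration (SMC) through swaps and moves to vacant channels.

Let $\Delta_{\min}$ be the smallest difference between two means of one user, and let $\delta$ be the failure probability. Their recovery bound after an arrival is of order $((K-N)\Delta_{\min}^{-2}\ln(1/\delta))^2$. Their bound after a departure contains a learning term, $(32K/\Delta_{\min}^2)^2$, and a term that pays for up to $N(N-1)/2$ improving moves. We examine both costs.

### B. Multi-armed bandits

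Darak and Hanawal [2] pursue stable allocations in static and dynamic networks with simpler radios. Changing populations with common means are treated in [3], [4], and fixed populations with different means in [5]. Recent regret bounds cover open multi-agent systems [6] and two-sided markets with varying availability [7]. To our knowledge, this literature gives neither a recovery time sublinear in $K$ nor a recovery lower bound that grows with $N$ when $K-N$ is fixed.

Our lower bound uses the standard change of measure, and its $K-N$ term is essentially the best-arm bound of Mannor and Tsitsiklis [8]. The new part is a counting argument that combines turnover with collisions. Our algorithm signals reward statistics over the channels, an idea used in [4]. Its nested time blocks follow a familiar technique for data structures with known deletion times [9].

### C. Assignment problems

We use serial dictatorship, in which users choose channels one after another. We also use top trading cycles [10] and their extension to vacancies [11]. Vacancy chains in two-sided markets are studied in [12], and their steps are counted in [13]. Swap dynamics for a fixed population are studied in [14].

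### D. Our contribution

Consider a nearly full network. When a user leaves, everyone must know whether the released channel is worth taking. Only one user can sample that channel in a slot, so $w$ uninformed users need $w$ rounds of sampling. To keep only $w$ users uninformed, each newcomer must examine about $N$ channels within $w$ events, which takes $N/w$ rounds per event. These costs balance at $\sqrt N$.

We prove:

- A lower bound showing that no policy avoids this trade-off, for every amount of notice up to $N-1$ events (Theorem 1).
- A nearly matching distributed algorithm that uses only the transmission and sensing abilities assumed in [1] (Theorem 2).
- The exact worst-case number of voluntary moves needed after one departure (Theorem 3).

Section II gives the model and Section III the lower bound. Sections IV and V present and analyze the algorithm. Section VI treats voluntary moves, and Section VII discusses the scope of the results.

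## II. Model and Formulation

### A. System

There are $K$ channels, and time is slotted with a common clock. In each slot a user transmits in at most one channel. If user $u$ is alone in channel $k$, she obtains a *sample*: an independent reward from a fixed distribution on $[0,1]$ with unknown mean $\mu_{u,k}$. Colliding users obtain no sample.

### B. Users

An *event* is one arrival or one departure. Event $t\ge1$ opens *epoch* $t$, which lasts $L$ slots. The number of users in that epoch is $n_t$, where $N\le n_t\le K$. A returning user counts as a new user. A *scenario* specifies the initial users, the events and all reward distributions, and is fixed in advance.

The initial users start in distinct channels. A policy may run on them, free of charge, for any finite number of event-free epochs $t\le0$.

We allow *notice* $h\ge0$: in epoch $t$, each present user knows in which of the epochs $t,\dots,t+h$ she will be present. The setting of [1] is $h=0$.

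### C. Performance measures

**Definition 1.** A slot is *$\varepsilon$-stable* if all present users transmit in distinct channels $a(u)$, and:

1. no user $u$ and vacant channel $k$ satisfy $\mu_{u,k}>\mu_{u,a(u)}+\varepsilon$;
2. no two users would both gain more than $\varepsilon$ by swapping.

Otherwise it is *unstable*.

The formal definition of an SMC in [1] lists only a swap condition. The dynamic analysis there also uses the vacancy condition, without which a departure could not destroy stability. With that condition included, every SMC is $\varepsilon$-stable, and the two notions coincide when $\varepsilon<\Delta_{\min}$.

A policy is *$\delta$-reliable* if, in every epoch $t\ge1$ of every scenario, the expected fraction of unstable slots is at most $\delta$.

### D. Coordination

The lower bound allows a randomized central controller that sees all samples, events and notices. The algorithm has no controller. As in [1], its users can transmit in one channel while sensing which channels are busy.

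### E. Goal

The *recovery cost* of a policy is the supremum, over scenarios and epochs $t\ge1$, of the expected number of unstable slots in the epoch. We seek its infimum $R^*$ over policies. The answer is governed by

$$B=\frac1{\varepsilon^2}\left(K-N+\sqrt{\frac N{h+1}}\right).$$

## III. Lower Bound

**Theorem 1.** Let $16\le N\le K-2$, $0\le h<N$, $0<\varepsilon\le1/24$ and $0<\delta<1/4$. For every $\delta$-reliable policy there are arbitrarily long scenarios in which the expected number of unstable slots, averaged over the epochs, is at least

$$cB\ln\frac1{4\delta},\qquad c=\frac1{10560}.$$

### A. The hard network

Channels $1,\dots,N+1$ are *homes*, and initially each is the home of one user. Rewards are Bernoulli, with

$$\mu_{u,k}=\begin{cases}1/2+4\varepsilon&\text{if }k\text{ is the home of }u,\\ 1/2+2\varepsilon&\text{if }k=N+2,\\ 1/2&\text{otherwise.}\end{cases}$$

A *replacement at $k$* consists of two events: the user whose home is $k$ leaves, and then a new user with home $k$ arrives. Call a scenario made of replacements *basic*. The following lemmas are proved in the Appendix.

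**Lemma 1.** In a basic scenario, a slot is $\varepsilon$-stable only if every user transmits in her home.

**Lemma 2.** Fix a $\delta$-reliable policy, a basic scenario and a user $u$ present in epoch $t\ge1$. Let $k\ne N+2$ be a channel that is not the home of any user present in that epoch. By the end of the epoch, the expected number of samples of $k$ taken by $u$ is at least

$$m_0=\frac1{96\varepsilon^2}\ln\frac1{4\delta}.$$

### B. Proof of Theorem 1

Put $w=\lfloor\sqrt{N(h+1)}/4\rfloor$. The assumptions give

$$1\le w\le N/4,\qquad w\ge\sqrt{N(h+1)}/8.$$

A *phase* consists of $2w$ replacements, at homes $k_1,\dots,k_{2w}$ drawn uniformly without repetition. Concatenate any number of independent phases.

Fix one phase. Let $Z$ be the expected number of unstable slots in its $4w$ epochs, where the expectation includes the draw of the scenario. By Lemma 1, every sample taken away from home falls in an unstable slot.

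*1) Spare channels.* By Lemma 2, each newcomer takes at least $m_0$ samples in expectation from each of the channels $N+3,\dots,K$ during her first epoch. She takes at most one sample per slot. The phase has $2w$ newcomers, so

$$\frac Z{4w}\ge\frac{(K-N-2)m_0}2.\tag{1}$$

*2) Released channels.* Let $Y$ be the first $w$ newcomers of the phase. They stay until its end, because the $k_r$ are distinct.

For $w<r\le2w$, let $t_r$ be the epoch opened by the departure at $k_r$. Let $X_r$ count the samples of $k_r$ taken by members of $Y$ before epoch $t_r-h$. Let $X'_r$ count those taken in epochs $t_r-h,\dots,t_r$. All these samples fall in unstable slots of the phase. Applying Lemma 2 to each member of $Y$, in each realization of the scenario, gives

$$\mathbb E X_r+\mathbb E X'_r\ge wm_0.\tag{2}$$

*3) Samples before the announcement.* Condition on the homes drawn before $k_r$ and on the history before epoch $t_r-h$. That history does not depend on $k_r$ or on later draws. Hence $k_r$ is still uniform among the $N+2-r\ge N/2$ homes not yet drawn in the phase.

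None of these homes belongs to a member of $Y$. So $Y$ samples them only in unstable slots of the phase, at most $w$ times per slot. Therefore

$$\mathbb E X_r\le\frac{2wZ}N.\tag{3}$$

*4) Samples after the announcement.* Because of collisions, $k_r$ yields at most one sample per slot. Each epoch lies in at most $h+1$ of the intervals $[t_r-h,t_r]$. Therefore

$$\sum_{r=w+1}^{2w}\mathbb E X'_r\le(h+1)Z.\tag{4}$$

*5) Combining the estimates.* Summing (2) over $r$ and using (3) and (4),

$$w^2m_0\le\left(\frac{2w^2}N+h+1\right)Z\le\frac98(h+1)Z.$$

With $x=\sqrt{N/(h+1)}\ge1$, this gives

$$\frac Z{4w}\ge\frac{2wm_0}{9(h+1)}\ge\frac{xm_0}{36}.\tag{5}$$

Since $K-N+x\le(K-N-2)+3x$, inequalities (1) and (5) imply

$$\frac Z{4w}\ge\frac{(K-N+x)m_0}{110}=cB\ln\frac1{4\delta}.$$

This holds for every phase, so some realization of the random scenario satisfies the theorem. ∎

## IV. SP-MAB Algorithm

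### A. Algorithm outline

The Survey-and-Plan algorithm (SP-MAB) runs a serial dictatorship. Users who have been present for a long time choose first, using estimates from a slow survey of all channels. The others choose later, so they need to examine only the few channels left over. When departures are announced, this examination is prepared in advance and shared among several epochs.

Let $J$ be the largest integer with $3(2^J-1)\le h$, and set

$$w=\left\lceil\sqrt{2^JK}\right\rceil,\qquad m=\left\lceil\frac2{\varepsilon^2}\ln\frac{2K^2}\delta\right\rceil.$$

For $0\le j\le J$, a *block of level $j$* is an interval of epochs $I=[s,s+2^j-1]$ with $s$ divisible by $2^j$. If $j<J$, its *parent* is the block of level $j+1$ that contains it. Define

$$b(I)=s-2^{j+1}+2,\qquad e(I)=s+2^j-1.$$

Let $S(I)$ be the set of users present in all epochs from $b(I)$ to $e(I)$. Since $e(I)-b(I)=3(2^j-1)\le h$, a user knows in epoch $b(I)$ whether she belongs to $S(I)$.

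Each block has a *plan*, which assigns distinct channels to $S(I)$. It extends an assignment for a set $S^+(I)$:

- If $j<J$, then $S^+(I)=S(I')$, where $I'$ is the parent of $I$. These users keep their channels from the parent's plan.
- If $j=J$, then $S^+(I)$ consists of the *veterans*, who are present in all epochs from $b(I)-w+1$ to $e(I)$. Their channels are chosen using the survey.

The plan is prepared during the *window* $W(I)=[b(I),b(I)+2^j-1]$. The windows of each level partition the epochs. For the level-zero block $\{t\}$, the window is $\{t\}$ and the plan covers everyone present in epoch $t$. When $h=0$, this is the only level.

### B. Coordination protocol

Each user keeps a distinct channel index, her *seat*, for signalling. A *roll call* of a set of users is a slot in which exactly those users transmit in their seats. Epoch $t$ has four parts.

**1. Seating.** The users who already have seats hold a roll call, and a newcomer takes the first free seat. A roll call of all users then reveals $n_t$.

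**2. Survey.** The users perform $\lceil K/w\rceil$ rounds, numbered consecutively across epochs. In round $\rho$, the user in seat $i$ samples channel $i+\rho\pmod K$ for $m$ slots. She converts each reward into a bit that equals 1 with probability equal to the reward. In the next $m$ slots she signals these bits in her seat, by transmitting or staying silent. Everyone records the averages.

**3. Preparation.** For $j=J,\dots,0$, the next $\lceil3mP_j(t)/2^j\rceil$ slots are reserved for the level-$j$ block $I$ whose window contains $t$, where

$$P_j(t)=K-n_t+6\cdot2^j+w\,\mathbf 1\{j=J\}.$$

Users outside $S(I)$ are silent in these slots. The members of $S(I)$ carry out the following routine, resuming in each epoch where they stopped.

- **(a)** If $j=J$, the veterans hold a roll call. Each computes the same serial dictatorship among the veterans, in seat order, from the averages signalled in the last $K$ survey rounds. Ties are broken by channel index.
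- **(b)** The members of $S^+(I)$ transmit in their planned channels for one slot. The $p$ silent channels form the *pool*.
- **(c)** The members of $S(I)\setminus S^+(I)$ hold a roll call, which ranks them by seat. There are at most $p$ of them.
- **(d)** These users cycle through the pool, with offsets given by their ranks. Each samples every pool channel $m$ times, using $pm$ slots in all.
- **(e)** In rank order, each selects her empirically best unclaimed pool channel and claims it by transmitting in it for one slot.

**4. Transmission.** For the rest of the epoch, everyone follows the plan of block $\{t\}$.

The algorithm starts at least $w+3\cdot2^J$ epochs before the first event, skipping any initial blocks whose inputs would precede its start. It does not need to know $N$.

## V. Analysis of SP-MAB

**Theorem 2.** Let $\varepsilon,\delta\in(0,1)$ and $K\ge2$. The first three parts of epoch $t$ take

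$$\tau_t=O\!\left(\left(K-n_t+\sqrt{\frac K{h+1}}+\ln(h+2)\right)\frac{\ln(K/\delta)}{\varepsilon^2}\right)$$

slots. Suppose these parts fit within $L$ slots in every epoch. Then, for each $t\ge1$, all remaining slots of epoch $t$ are $\varepsilon$-stable with probability at least $1-\delta$.

Take $h=0$ and $\varepsilon=\Delta_{\min}/2$. A network with $n$ users then regains an exact SMC within $O((K-n+\sqrt n)\Delta_{\min}^{-2}\ln(K/\delta))$ slots, after either kind of event.

The proof uses one lemma, established in the Appendix.

**Lemma 3.** The routine of each block has its inputs when its window opens, and finishes within that window.

### A. Proof of Theorem 2

*1) Duration.* Adding up the three parts,

$$\tau_t\le2+2m\left\lceil\frac Kw\right\rceil+(J+1)+3m\left(2(K-n_t)+6(J+1)+\frac w{2^J}\right).$$

Both $K/w$ and $w/2^J$ are at most $\sqrt{K/2^J}+1$. The choice of $J$ gives $2^J>(h+3)/6$ and $J+1=O(\ln(h+2))$. The bound on $\tau_t$ follows.

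*2) Accuracy.* Consider block $\{t\}$ and its ancestors. Along this chain, each present user selects a channel exactly once, using at most $K$ estimates. Each estimate averages $m$ independent variables in $[0,1]$ with the correct mean, and its user and channel are determined before the samples are drawn. By Hoeffding's inequality, all estimates are within $\varepsilon/2$ of their means, except with probability at most $2K^2e^{-m\varepsilon^2/2}\le\delta$.

*3) Stability.* Order the users by their selections. Each selects her empirically best channel among those not taken by earlier users, so the channels are distinct. If all estimates are accurate, then

$$\mu_{u,k}\le\mu_{u,a(u)}+\varepsilon$$

whenever $k$ is vacant or belongs to a later user. This gives the vacancy condition. Applied to the earlier user of a pair, it gives the swap condition. ∎

### B. The optimal recovery cost

**Corollary 1.** For $N,K,h,\varepsilon$ as in Theorem 1, there are absolute constants $c_1,c_2>0$ such that

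$$c_1B\ln\left(1+\frac LB\right)\le R^*\le c_2\left(B+\frac{\ln(h+2)}{\varepsilon^2}\right)\ln\left(K\left(1+\frac LB\right)\right).$$

In particular, $R^*=\Theta(B\ln(L/B))$ when $L\ge KB$ and $h\le N/\ln^2N$.

*Proof.* Theorem 1 rules out recovery cost zero. A policy with recovery cost $R>0$ is $(R/L)$-reliable, so $R\ge cB\ln(L/(4R))$. This inequality is trivial if $R\ge L/4$. With $y=R/B$, it yields

$$1+L/B\le(1+4y)e^{y/c}\le e^{(4+1/c)y},$$

which is the lower bound.

For the upper bound, run SP-MAB with $\delta=1/(1+L/B)$, and let $\tau$ be the largest value of $\tau_t$ over $n_t\ge N$. If $\tau>L$, then $R^*\le L<\tau$. Otherwise $R^*\le\tau+\delta L\le\tau+B$. Finally, $\sqrt{K/(h+1)}\le\sqrt{N/(h+1)}+K-N$. ∎

For example, take $h=0$ and $2\le K-N\le\sqrt N$. Keeping the network stable for an expected $7/8$ of every epoch requires $L=\Omega(\sqrt N/\varepsilon^2)$, and an epoch length of order $\sqrt N\ln N/\varepsilon^2$ suffices.

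## VI. Analysis of Voluntary Moves

We now turn to the second cost in the departure bound of [1]. Here each user $u$ knows her strict ranking $\succ_u$ of the channels, and *stable* refers to Definition 1 with $\varepsilon=0$. A *move* is either a relocation to a preferred vacant channel or a swap that benefits both users.

**Theorem 3.** Suppose one user leaves a stable configuration and $n$ users remain. Stability can be restored by at most $\lfloor4n/3\rfloor$ moves, all of them relocations. For every $n$ and $K\ge n+1$, there is a network in which every sequence of moves that restores stability has exactly this length.

### A. Proof of the upper bound

Let $a$ be the configuration after the departure, and let $c_0$ be the released channel. Nobody wants a channel that was already vacant, and improving moves preserve this. We discard those channels, leaving $n+1$.

*1) A target assignment.* We construct an assignment $f$ by top trading cycles with a vacancy [10], [11]. At each stage, the remaining channels are the $a$-channels of the remaining users and one *free* channel, initially $c_0$. Every remaining user points to her favorite remaining channel.

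- If some user points to the free channel, assign it to one such user and remove both. Her $a$-channel becomes the free channel.
- Otherwise the pointers contain a cycle of users, possibly a loop. Assign to each member the channel she points to, and remove these users and channels.

Let $v$ be the last free channel, which is never removed. By construction,

$$f(u)\succeq_u k\quad\text{for every channel }k\text{ remaining at the start of }u\text{'s stage}.\tag{6}$$

No cycle has length two, because $a$ admits no mutually beneficial swap.

*2) A schedule.* Start with the users who received free channels, moving them to their $f$-channels in the order of their removal. This is a valid sequence of relocations, and it leaves $v$ vacant. Call a channel *opened* if it is vacant at some moment of the current sequence, including its start or end.

Suppose a cycle not yet used contains a user $u$ with

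$$a(u)\prec_u d\prec_u f(u)$$

for some opened channel $d$. At a moment when $d$ is vacant, insert the following moves. First $u$ moves to $d$. Then the other members move to their $f$-channels in turn, starting with the one assigned $a(u)$. Finally $u$ moves from $d$ to $f(u)$.

Every inserted move is improving. The insertion leaves $d$ vacant again and otherwise involves only untouched users and channels, so the rest of the sequence stays valid.

Repeat until no insertion is possible. An inserted cycle has $\ell\ge3$ users and costs $\ell+1\le4\ell/3$ moves. The final sequence therefore has at most $\lfloor4n/3\rfloor$ moves.

*3) Stability.* At the end, the movers hold their $f$-channels, the other users hold their $a$-channels, and $v$ is vacant. The channel $v$ and the channels of all movers are opened. For every non-mover $u$,

$$\text{no opened channel }d\text{ satisfies }a(u)\prec_u d\preceq_u f(u).\tag{7}$$

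Indeed, $f(u)$ is not opened, and any other such $d$ would allow an insertion.

By (6), no mover wants $v$. By (6) and (7), no non-mover wants it either. Two non-movers cannot swap, since they could not in $a$. Two movers cannot swap, by (6) applied to one who was removed no later than the other.

Finally, suppose a mover $x$ prefers the channel $a(u)$ of a non-mover $u$. By (6), $a(u)$ was removed before the stage of $x$, and so was $u$. Hence $f(x)$ remained at the start of $u$'s stage, and $f(x)\preceq_u f(u)$. Since $f(x)$ is opened, (7) shows that $u$ does not prefer it to $a(u)$. The configuration is stable. ∎

### B. Proof of the lower bound

Write $n=3q+r$ with $0\le r\le2$. The departing user holds her favorite channel $c_0$. The other rankings begin as follows. Each user starts in the last channel listed for her, and ranks all unlisted channels lower.

| User | Top of ranking |
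|---|---|
| $p_j$, $1\le j\le r$ | $c_{j-1}\succ c_j$ |
| $x_i$, $1\le i\le q$ | $Z_i\succ c_r\succ X_i$ |
| $y_i$, $1\le i\le q$ | $X_i\succ Y_i$ |
| $z_i$, $1\le i\le q$ | $Y_i\succ Z_i$ |

Improving moves keep every user within her list. Any two lists share at most one channel, so no swap is ever possible. All listed channels are occupied before the departure, so the initial configuration is stable.

After the departure, the first moves must be those of $p_1,\dots,p_r$, in this order. They leave $c_r$ vacant. Only a user $x_i$ still in $X_i$ can take it. The next three moves are then forced: $y_i$ to $X_i$, $z_i$ to $Y_i$, and $x_i$ to $Z_i$. Now $c_r$ is vacant again.

A move remains available until all $q$ triples have been processed. The total is $r+4q=\lfloor4n/3\rfloor$. ∎

## VII. Discussion

The learning time after an event can be reduced to order $K-N+\sqrt N$ rounds of sampling. Central control cannot remove the square root, but advance notice can. When rankings are known, a linear number of voluntary moves suffices.

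The lower bound is stated in terms of the tolerance $\varepsilon$. Its proof also applies to exact stability when any two means of a user are either equal or at least $2\varepsilon$ apart. It does not give the same bound with $\varepsilon$ replaced by the all-pairs gap $\Delta_{\min}$, because the hard network has many channels of equal quality. For short epochs or very long notice, logarithmic gaps remain in Corollary 1.

SP-MAB requires cooperative users: they disclose samples and may be reassigned to worse channels. The schedule of Theorem 3 never harms a user, but it is computed from known rankings, and we do not claim that the random initiators of D-CSM-MAB find it.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

If the home of a present user is vacant, she gains at least $2\varepsilon$ by moving there. So in an $\varepsilon$-stable slot, the $n_t$ users occupy exactly the $n_t$ homes of present users, and channel $N+2$ is vacant. A user in someone else's home would gain $2\varepsilon$ by moving to that channel. Hence everyone is in her own home. ∎

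### B. Proof of Lemma 2

Form a second scenario by raising $\mu_{u,k}$ from $1/2$ to $1/2+6\varepsilon$. Let $P$ and $Q$ be the laws, in the two scenarios, of the history through epoch $t$ together with an independent uniform slot of that epoch. Let $A$ be the event that everyone transmits in her home in the chosen slot.

Lemma 1 and reliability give $P(A^c)\le\delta$. In the second scenario, $A$ leaves $k$ vacant although $u$ would gain $2\varepsilon$ there. Thus $Q(A)\le\delta$.

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that

$$P(A^c)+Q(A)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$

Hence $\mathrm{KL}(P\|Q)\ge\ln(1/(4\delta))$.

Let $M$ be the number of samples of $k$ taken by $u$ through epoch $t$. These are the only observations whose conditional laws differ in the two scenarios. The chain rule gives

$$\mathrm{KL}(P\|Q)=-\tfrac12\ln(1-144\varepsilon^2)\,\mathbb E_PM\le96\varepsilon^2\,\mathbb E_PM,$$

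where we used $144\varepsilon^2\le1/4$ and $-\ln(1-x)\le4x/3$ on $[0,1/4]$. ∎

### C. Proof of Lemma 3

Let $I$ have level $j$ and first epoch $s$. We use downward induction on $j$.

If $j=J$, the veterans have attended $w$ consecutive surveys when the routine begins. These contain at least $K$ rounds, so every veteran has heard every veteran's latest average for every channel.

If $j<J$, the parent $I'$ starts no later than $s$. Its window ends by epoch $s-2^{j+1}+1=b(I)-1$, so its plan is ready. Also $[b(I),e(I)]\subseteq[b(I'),e(I')]$.

In both cases $S^+(I)\subseteq S(I)$, and all members of $S(I)$ are present throughout $W(I)$.

Fix $t\in W(I)$. The interval defining $S^+(I)$ contains $t$ and has at most $6\cdot2^j+w\mathbf 1\{j=J\}$ epochs. Every user present in epoch $t$ but missing from $S^+(I)$ arrives or leaves during this interval, and different users account for different events. Therefore

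$$p=K-|S^+(I)|\le P_j(t).$$

The routine takes at most $3+p(m+1)\le3mP_j(t)$ slots. Each of the $2^j$ epochs of the window thus reserves at least a $2^{-j}$ fraction of the slots required. ∎
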